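\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[inline]{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\code}[1]{\langle #1 \rangle}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Up}{\mathit{Up}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Gen}{\mathit{Gen}}

\title{Active Learning of Sequential Transducers on Linear Domains:
A Dichotomy Assuming Local Pseudorandom Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In graybox active learning, a student who knows which inputs are legal has to
identify a transducer on those inputs only. The legal inputs are usually given
by a finite automaton, which can be exponentially large for formats with
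checksums, parity blocks or repeated fields. We consider domains given by
arbitrary homogeneous linear equations over finite fields, that is, linear
codes, and attach a width to each of them. On every class of bounded width,
subsequential transducers can be learned in polynomial time, with weighted
grammars as conjectures. The same algorithm handles all context-free domains.
On every class of unbounded width there is no polynomial-time student, assuming
that local pseudorandom generators of polynomial stretch, secure against
circuits, exist. The lower bound rests on an unconditional structure theorem:
a transducer of polynomial size can turn any linear code of large width into
many copies of a freely chosen word.
\end{abstract}

\section{Introduction}

Since Angluin's algorithm $L^*$~\cite{angluin}, membership and equivalence
queries have been the standard way to obtain a finite-state model of a black
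box. Vilar~\cite{vilar} extended the method to subsequential transducers. Both
algorithms cut words into prefixes and suffixes and glue the pieces together in
new ways. A component that sits behind a parser or a checksum test never
receives most of the words obtained in this way.

Berthon, Boiret, P\'erez and Raskin~\cite{bbpr} give the student a language
$\Up$ that contains all relevant inputs, and ask only for correctness on $\Up$.
They observe that there is much to gain when a simple transformation is applied
to inputs in a complicated format. However, their $\Up$ is given by a
deterministic finite automaton (DFA). A format with nested brackets has no DFA,
and one with a $j$-bit checksum may need $2^j$ states. When $\Up$ is described
concisely, it is not clear that a small transducer can be learned efficiently
at all.

In this work we ask on which formats it can. Under a cryptographic assumption,
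we give a complete answer for formats defined by linear equations. These
include repeated fields, parity blocks, cyclic redundancy checks and all linear
error-correcting codes.

\subsubsection*{Related work.}
The algorithm of~\cite{bbpr} uses a solver to bound the number of equivalence
queries by the size of a smallest transducer that is correct on $\Up$. Solvers
are also used to learn from incomplete teachers~\cite{leucker,moeller,laumen}
and to learn serial compositions~\cite{abel}. Regular input restrictions are
exploited in testing~\cite{larrauri} and in error-aware learning~\cite{kruger}.
None of these works gives a running time polynomial in a description of the
domain by a grammar or by equations.

Pitt and Warmuth~\cite{pitt} showed that a DFA can simulate a logarithmic-space
computation if its input is repeated many times. This underlies the hardness of
learning DFAs from examples~\cite{kearns}. Daniely and Vardi~\cite{daniely}
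obtain hardness for uniform examples from local pseudorandom generators. In
those results the inputs are uniform or are designed by the author of the
reduction. We have to work with whatever code we are given, and against
membership queries.

The shape of our classification is that of Grohe's theorem on homomorphism
problems~\cite{grohe}, whose hard side uses grid minors. Grid theorems are known
for graphs, with polynomial bounds~\cite{chekuri}, and for matroids over a fixed
finite field~\cite{ggw}. We use neither. Our fields may vary, and a sharp
threshold requires a bound that is linear in the number of symbols extracted.
Tree decompositions of codes are studied in~\cite{kashyap}. Our width differs
by also accounting for the order in which the positions are read.

\subsubsection*{Contributions.}
Our main result is Theorem~\ref{thm:main}. Assuming local pseudorandom
generators, transducers are learnable in polynomial time on a class of linear
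domains if and only if the class has bounded width. The student may conjecture
any program that can be evaluated in polynomial time. Under a hardness
assumption for cliques, the same condition determines when equivalence of
transducers on the domain can be tested in polynomial time.

The positive side is unconditional (Section~\ref{sec:learn}). Bounded width is
equivalent to having small multiple context-free grammars of bounded arity, and
any such grammar allows learning without a solver. The algorithm adapts known
techniques for weighted word and tree automata~\cite{beimel,habrard,marusic}.
Its conjectures are weighted grammars. We show that transducers cannot replace
them on context-free domains.

The main technical contribution is the unconditional
Theorem~\ref{thm:repeat}. Every linear code of large width has a large subcode,
selected by a small DFA, in which each of many disjoint factors determines the
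whole word. Thus repeated input, the obstacle found by Pitt and Warmuth, is
hidden in every linear domain of large width.

\section{Preliminaries}

A \emph{(subsequential) transducer} $\calM$ from $\Sigma^*$ to $\Gamma^*$ is a
partial DFA with an initial output word, an output word on each transition, and
an output word on each final state. It maps an accepted word $u$ to the
concatenation $\sem{\calM}(u)$ of the outputs along its run. For other words,
$\sem{\calM}(u)=\bot$. We write $\|\calM\|$ for the length of its description,
and view a DFA as a transducer whose outputs are empty.

\paragraph{Active learning.}
The student receives a description of $\Up\subseteq\Sigma^+$. The target is
$\tau=\sem{\calM}_{|\Up}$ for an unknown $\calM$. A \emph{membership query} on
$u$ returns $\tau(u)$, which is $\bot$ outside $\Up$. An \emph{equivalence
query} submits a conjecture, in any fixed representation that can be evaluated
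in polynomial time. The teacher accepts if the conjecture agrees with $\tau$ on
$\Up$, and otherwise returns a word of $\Up$ on which they differ.

A \emph{polynomial-time student} gets a conjecture accepted in time polynomial
in the size of the description of $\Up$, in $\|\calM\|$, and in the length of
the longest counterexample. Our lower bounds allow randomized students that
succeed with probability $2/3$ against every teacher.

\paragraph{Grammars.}
A \emph{$k$-grammar} is a multiple context-free grammar~\cite{seki} of the
following form. Each nonterminal has an arity of at most $k$ and derives tuples
of that many words. The start symbol $S$ has arity $1$. A rule is either
$A\to a$, with $a\in\Sigma$ and $A$ of arity $1$, or $A\to g(A_1,A_2)$. Here $g$
forms each component of $A$ as a nonempty concatenation of components of $A_1$
and $A_2$, and uses each of those exactly once. The $1$-grammars are the
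context-free grammars in Chomsky normal form. A derivation tree of $u$ has $|u|$
leaves, and for fixed $k$ one can be found in polynomial time~\cite{seki}.

\paragraph{Linear domains.}
A \emph{linear domain} is a set $C=\{c\in\FF^\ell\mid Hc=0\}$ of words of length
$\ell\geq2$ over a finite field $\FF$ with $q$ elements. It is given by the
matrix $H$, and its elements are called \emph{codewords}. Throughout,
\[
 r=\lceil\log_q\ell\rceil,\qquad N=q^r,\qquad E=\{1,\dots,\ell\}.
\]
Since $\max(\ell,q)\leq N\leq q\ell$, we take $N$ as the size of $C$. An
automaton can store $r$ letters at the cost of a factor $N$ in its number of
states.

For $X\subseteq E$, let $\rho(X)$ be the dimension of the projection of $C$ on
$X$. The codewords that vanish outside $X$ form a space of dimension
$\sigma(X)=\dim C-\rho(E\setminus X)$. Let $\partial(X)$ be the number of
$i\in\{1,\dots,\ell-1\}$ such that exactly one of $i,i+1$ is in $X$. We put
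\[
 \lambda(X)=\rho(X)-\sigma(X),\qquad \kappa(X)=\lambda(X)+r\,\partial(X).
\]
The first term of $\kappa$ counts the symbols that $X$ shares with its
complement through the equations. The second counts those that an automaton
with $N$ states can carry across the boundary of $X$.

A set function $\varphi$ is \emph{submodular} if
$\varphi(X)+\varphi(Y)\geq\varphi(X\cap Y)+\varphi(X\cup Y)$ for all $X,Y$, and
\emph{supermodular} if $-\varphi$ is submodular. The rank function $\rho$ and
the cut function $\partial$ are submodular, hence so is $\kappa$. Moreover
$\kappa(X)=\kappa(E\setminus X)\geq0$, $\kappa(E)=0$ and
$\kappa(\{i\})\leq3r$. For a real vector $y$ we write
$y(X)=\sum_{i\in X}y(i)$.

\begin{definition}[Width]
A \emph{decomposition} is a binary tree whose leaves are the elements of $E$.
Each node is identified with the set of leaves below it. The \emph{width}
$w(C)$ is the minimum, over all decompositions, of the largest value of
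$\kappa(X)/r$ at a node $X$.
\end{definition}

\begin{example}\label{ex:parity}
The words made of three blocks $x$, $y$, $x+y$ in $\FF^m$ need a DFA with at
least $q^m$ states. Adding the positions one at a time in the order
$1,m+1,2m+1,2,m+2,\dots$ shows that the width is at most $6$. Imposing $j$
further equations raises $\lambda$ by at most $j$, and so raises the width by at
most $j/r$.
\end{example}

\begin{example}\label{ex:rs}
For a Reed--Solomon code with $q\geq\ell$ and $1\leq j\leq\ell/3$ check symbols,
we have $r=1$ and $\lambda(X)=\min(|X|,\ell-|X|,j)$. Every decomposition has a
node with $\ell/3\leq|X|\leq2\ell/3$, so the width is at least $j$. Adding the
positions from left to right shows that it is at most $j+2$.
\end{example}

\paragraph{Assumptions.}
The hard sides of our classification use the following two hypotheses. They are
stated for circuits and for all large $N$, because a class of domains may be
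undecidable and may contain only a sparse set of sizes.
\begin{description}
\item[(P)] There are a constant $k_0$ and maps
$\Gen_N\colon\{0,1\}^N\to\{0,1\}^{N^2}$ such that each output bit depends on at
most $k_0$ input bits, and every family of polynomial-size circuits
distinguishes the image of a uniform seed from a uniform string with advantage
$N^{-\omega(1)}$.
\item[(K)] There is no constant $a$ such that, for every $d$, circuits of size
$N^a$ detect $d$-cliques in $N$-vertex graphs for infinitely many $N$.
\end{description}
Assumption (P) asks for local pseudorandom generators of polynomial stretch;
see~\cite{goldreich,applebaum} for candidates. Any stretch $N^{1+\delta}$ with
$\delta>0$ gives $N^2$ by composition. Assumption (K) is a non-uniform,
almost-everywhere form of $\mathrm{FPT}\neq\mathrm{W}[1]$.

\section{Learning transducers with a grammar for the domain}\label{sec:learn}

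Exchanging two subtrees of derivations that have the same root nonterminal
always produces a legal word. Our student therefore works with subtrees and
their contexts, where $L^*$ works with prefixes and suffixes.

\paragraph{Weightings.}
Identify $\Gamma$ with $\{1,\dots,|\Gamma|\}$. For $v\in\Gamma^*$, let $\code v$
be the integer written $1v$ in base $|\Gamma|+1$, and let $\code\bot=0$.

\begin{definition}[Weighting]
A \emph{weighting} $h$ of a $k$-grammar assigns a rational vector space to each
nonterminal, a vector to each rule $A\to a$, and a bilinear map to each rule
$A\to g(A_1,A_2)$. Every derivation tree $s$ then gets a vector $h(s)$ in the
space of its root. A linear form on the space of $S$ turns this vector into the
\emph{value} of a derivation from $S$.
\end{definition}

As a conjecture, a weighting parses its input with a fixed parser and decodes
the value of the derivation. A value that encodes nothing counts as a wrong
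answer.

\begin{lemma}\label{lem:weighting}
Let $G$ be a $k$-grammar and $\calM$ a transducer with $n$ states. There is a
weighting of $G$, with spaces of dimension at most $(2n)^{2k}$, that gives every
derivation of a word $u$ the value $\code{\sem{\calM}(u)}$. For fixed $k$ it can
be computed in polynomial time.
\end{lemma}

\paragraph{Learning algorithm.}
For a derivation $t$ of a word $u$, let $f(t)=\code{\tau(u)}$. One membership
query gives $f(t)$. An \emph{$A$-context} $\gamma$ is a derivation from $S$ with
one hole $\Box$ for a tree rooted in $A$. For each $A$, the student keeps trees
$t_1,\dots,t_e$ rooted in $A$ and $A$-contexts $\gamma_1,\dots,\gamma_e$ such
that the table $O_A=(f(\gamma_j[t_i]))_{i,j}$ is invertible. For a tree $s$
rooted in $A$, let
\[
 \pi(s)=\bigl(f(\gamma_1[s]),\dots,f(\gamma_e[s])\bigr)\,O_A^{-1}.
\]
A \emph{defect} is a pair $(s,\gamma)$ with
$f(\gamma[s])\neq\sum_i\pi(s)_i\,f(\gamma[t_i])$.

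The tables define a weighting as follows. A rule $A\to a$ gets the vector $\pi$
of its one-node tree. A rule $A\to g(A_1,A_2)$ maps the $i$-th and $i'$-th unit
vectors to $\pi(g(t_i,t'_{i'}))$, where $t_i$ is stored for $A_1$ and $t'_{i'}$
for $A_2$. The linear form maps the $i$-th unit vector to $f(t_i)$, where $t_i$
is stored for $S$.

\begin{algorithm}
\caption{LearnOnGrammar($G$)}\label{alg}
\begin{algorithmic}[1]
\State Let every table $O_A$ be empty
\While{True}
  \State Submit the weighting $h$ defined by the tables
  \If{the teacher accepts} return $h$ \EndIf
  \State Parse the counterexample and extract a defect $(s,\gamma)$
  \State Add $s$ and $\gamma$ to the table of the root of $s$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Fix $k$. Given a $k$-grammar for $\Up$ with $m$ nonterminals,
Algorithm~\ref{alg} is a deterministic polynomial-time student. If $\calM$ has
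$n$ states, it asks at most $m(2n)^{2k}+1$ equivalence queries.
\end{theorem}

\begin{proof}[Sketch]
Each defect raises the rank of a table, and Lemma~\ref{lem:weighting} bounds
these ranks. Queries stay short because $s$ can always be taken to be a subtree
of the counterexample. Complete proofs of all statements are in the
appendix.\qed
\end{proof}

The case $k=1$ covers all context-free domains, ambiguous or not. Already there,
no polynomial-time student can restrict its conjectures to transducers.

\begin{proposition}\label{prop:proper}
There is a context-free language $\Up$ such that, for every $d\geq1$, a student
whose conjectures are transducers with fewer than $2^d$ states needs at least
$2^{d-1}$ queries on some DFA with $O(d^2)$ states.
\end{proposition}

\paragraph{Grammars for linear domains.}
The width describes exactly which linear domains have the small grammars that
Theorem~\ref{thm:learn} needs.

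\begin{proposition}\label{prop:grammar}
Let $C$ be a linear domain.
\begin{enumerate}[label=(\alph*)]
\item If $w(C)\leq w$ for an integer $w$, then an unambiguous
$(\lfloor w/2\rfloor+1)$-grammar for $C$ can be computed in time $N^{O(w)}$.
\item If a $k$-grammar with $m$ nonterminals generates $C$, then
$w(C)\leq4k+\log_N m$.
\end{enumerate}
\end{proposition}

\section{Finding repetitions in domains of large width}\label{sec:repeat}

We now show what a linear domain contains when it has no such grammar. Let
$\Delta=\FF^r$, viewed as an alphabet with $N$ letters.

\begin{theorem}[Repetition]\label{thm:repeat}
Let $T\geq2$ and $d\geq1$ be integers, and let $C$ be a linear domain with
$w(C)>T^2(d+23)$. There are a subspace $C'\subseteq C$ of dimension at least
$dr$ and disjoint intervals $I_1<\dots<I_T$ of positions such that:
\begin{enumerate}[label=(\alph*)]
\item a DFA with at most $N^{19}$ states accepts the words of $C'$ and no other
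word of $C$;
\item for every $t$, a word of $C'$ is determined by its restriction to $I_t$;
\item there is a linear surjection $(x_1,\dots,x_d)\colon C'\to\Delta^d$ such
that, for all $i_1,\dots,i_T\in\{1,\dots,d\}$, some transducer with at most
$N^{20}$ states maps each $c\in C'$ to $x_{i_1}(c)\cdots x_{i_T}(c)$ and is
undefined on $C\setminus C'$.
\end{enumerate}
\end{theorem}

The exponents do not depend on $T$ or $d$. So the transducer can print the word
$x_1\cdots x_d$ again and again, even when it has far too few states to store
it.

The idea is that a DFA can impose equations of its own, by rejecting the words
that violate them, provided that few equations are pending at any time. We
impose at most $\dim C-dr$ equations, so that $dr$ dimensions survive. We place
them so that no nonzero survivor vanishes on any $I_t$. The difficulty is that
one placement has to serve all $T$ intervals.

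\paragraph{Well-connected positions.}
We first find a weight on the positions that no cheap cut can split evenly. This
is a weighted form of the well-linked sets of Oum and Seymour~\cite{oum}.

\begin{lemma}\label{lem:linked}
Let $3r\leq W<r\,w(C)$. There is $z\colon E\to[0,3r]$ with $z(E)>W-3r$ such that
$\kappa(X)\geq\min(z(X),z(E\setminus X))$ for all $X\subseteq E$.
\end{lemma}

\paragraph{Scheduling the equations.}
The $I_t$ will be consecutive intervals of roughly equal weight. In the next
lemma, $p_j$ is the number of equations that the DFA has finished checking when
it reads position $j$. The inequality says that every region that avoids some
$I_t$ receives about as many equations as it supports independent codewords.

\begin{lemma}\label{lem:schedule}
Under the hypothesis of Theorem~\ref{thm:repeat}, there are nonempty intervals
$I_1<\dots<I_T$ and integers $0\leq p_1\leq\dots\leq p_\ell\leq\dim C-(d+17)r$
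with the following property. If $X$ is the union of $s$ disjoint intervals
$[a_1,b_1],\dots,[a_s,b_s]$ and is disjoint from some $I_t$, then
\[
 \sigma(X)\leq\sum_{i=1}^s(p_{b_i}-p_{a_i})+6rs .
\]
\end{lemma}

For each $t$, Frank's sandwich theorem~\cite{frank} gives a fractional schedule
that has a surplus on the sets avoiding $I_t$ and no deficit anywhere. We
average these $T$ schedules and then remove the surplus.

\paragraph{Choosing the equations.}
We take the coefficients at random, with position $j$ occurring only in the
$17r$ equations numbered from $p_j$. A codeword whose support falls into $s$
clusters meets $17rs$ equations beyond those that the schedule counts. This pays
for the error term of Lemma~\ref{lem:schedule} and for the at most $\ell^{2s}$
ways to place the clusters, so a union bound applies.

Serving many receivers with one random code, analysed by a union bound over cuts,
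is an idea from network information theory~\cite{ahlswede,csiszar,avestimehr}.
Random band matrices also appear in~\cite{dietzfelbinger}. The coding theorems
just cited use the network many times, whereas we have a single codeword. The
memory of the automaton makes up for this.

\section{Encoding hard problems into repetitions}\label{sec:hard}

By Theorem~\ref{thm:repeat}, a DFA of size $N^{O(1)}$ can consult the letters of
$x\in\Delta^d$ many times and in any fixed order. This lets it evaluate a
pseudorandom function of $x$. Membership queries then reveal only single entries
of a table of size $N^d$, and $d$ can exceed the exponent of any given student.

\begin{proposition}\label{prop:hard}
Let $\calC$ be a class of linear domains. In each of the following cases there
is no polynomial-time student on $\calC$, even if the targets are DFAs:
\begin{enumerate}[label=(\alph*)]
\item the width is unbounded on $\calC$, and {\rm(P)} holds;
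\item for some $\epsilon>0$, infinitely many $C\in\calC$ have
$w(C)\geq N^\epsilon$, and there are pseudorandom functions in $\mathrm{NC}^1$
secure against polynomial-size circuits.
\end{enumerate}
\end{proposition}

Case (b) shows that for very wide domains (P) can be replaced by classical
number-theoretic assumptions~\cite{naor}. Together with the previous sections,
case (a) gives our main result.

\begin{theorem}[Dichotomy]\label{thm:main}
For a class $\calC$ of linear domains, consider the following statements.
\begin{enumerate}[label=(\roman*)]
\item The width is bounded on $\calC$.
\item For some $k$, the domains of $\calC$ have $k$-grammars of polynomial size.
\item There is a polynomial-time student for transducers on $\calC$.
\item Given $C\in\calC$ and transducers $\calM_1,\calM_2$, one can decide in
polynomial time whether $\sem{\calM_1}_{|C}=\sem{\calM_2}_{|C}$.
\end{enumerate}
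Unconditionally, (i) and (ii) are equivalent and imply (iii) and (iv).
Under {\rm(P)}, (iii) implies (i). Under {\rm(K)}, (iv) implies (i).
\end{theorem}

For instance, the parity blocks of Example~\ref{ex:parity} allow learning in
polynomial time, although a third of each word is redundant. Under (P), the
Reed--Solomon codes of Example~\ref{ex:rs} do not as soon as the number of check
symbols is unbounded, however slowly it grows.

The goal in~\cite{bbpr} is a smallest transducer. On bounded width, the search
for it can be postponed until the teacher is no longer needed.

\begin{corollary}\label{cor:min}
On a class of linear domains of bounded width, a transducer $\calM$ with
$\sem{\calM}_{|C}=\tau$ and the fewest states can be computed from the accepted
conjecture in polynomial time with an $\mathrm{NP}$ oracle, without further
queries.
\end{corollary}

\section{Conclusion}

A class of linear domains either has small grammars of bounded arity, or lets
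small transducers produce arbitrarily many repetitions. Under (P), this
alternative decides whether transducers can be learned on it in polynomial time.
We leave two questions open:
\begin{enumerate*}[label=(\arabic*)]
\item Can the factor $T^2$ in Theorem~\ref{thm:repeat} be made linear? This
would be a step towards the exact dependence of the exponent of the learning
time on the width.
\item Is there a similar classification for domains that combine linear
equations with nested structure, or that mix equations over different fields?
\end{enumerate*}

\clearpage
\appendix
\begin{center}{\Large Appendix}\end{center}

\section{Proofs of Lemma~\ref{lem:weighting} and Theorem~\ref{thm:learn}}

\begin{proof}[of Lemma~\ref{lem:weighting}]
Give each state of $\calM$ two coordinates. A run that has written $v$ is
represented by the row vector with $(\code v,1)$ at its current state and zeros
elsewhere. A failed run is represented by $0$. For fixed $v'$, the number
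$\code{vv'}$ is an affine function of $\code v$, so each input letter acts
linearly. We obtain a morphism $\mu$ from $\Sigma^*$ to $2n\times2n$ integer
matrices, and vectors $\alpha,\omega$, with
$\code{\sem{\calM}(u)}=\alpha\mu(u)\omega$.

To a tree that derives $(u_1,\dots,u_j)$ we assign
$\mu(u_1)\otimes\dots\otimes\mu(u_j)$, which has at most $(2n)^{2k}$ entries.
For a binary rule, expand the matrix products in the tensor of the parent. Each
entry becomes a sum of monomials, and each monomial has exactly one factor from
the matrix of each component of each child. Hence the tensor of the parent is a
fixed bilinear function of the tensors of the children, and the expansion gives
its coefficients. At $S$ we use the form $\mu(u)\mapsto\alpha\mu(u)\omega$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:learn}]
\emph{Number of rounds.} Adding a defect $(s,\gamma)$ to $O_A$ keeps it
invertible, since the Schur complement of the old table is
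$f(\gamma[s])-\sum_i\pi(s)_if(\gamma[t_i])\neq0$. For fixed $\gamma$, the value
$f(\gamma[s])$ is a linear function of the vector that
Lemma~\ref{lem:weighting} assigns to $s$. So each table has rank at most
$(2n)^{2k}$, and at most $m(2n)^{2k}$ defects are added.

\emph{Finding a defect.} Let $t$ be the derivation of the counterexample found
by the parser. The value of $t$ under $h$ differs from $f(t)$. If
$h(t)=\pi(t)$, this says that $(t,\Box)$ is a defect. Otherwise take a minimal
subtree $s$ with $h(s)\neq\pi(s)$. It is not a leaf, so $s=g(s_1,s_2)$ with
$h(s_1)=\pi(s_1)$ and $h(s_2)=\pi(s_2)$. Multiplying by the table of the root of
$s$, we find a stored context $\gamma$ such that
\[
 f(\gamma[g(s_1,s_2)])\neq
 \sum_{i,i'}\pi(s_1)_i\,\pi(s_2)_{i'}\,f(\gamma[g(t_i,t'_{i'})]).
\]
Then $(s_1,\gamma[g(\Box,s_2)])$ or one of the pairs
$(s_2,\gamma[g(t_i,\Box)])$ is a defect. Indeed, if none were, expanding first
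$s_1$ and then $s_2$ would give equality. The student tests these pairs with
membership queries.

\emph{Running time.} Let $L$ be the length of the longest counterexample. Stored
trees have at most $L$ leaves. A new context is empty, or has at most $L$ more
leaves than an older one. So all queries and table entries have polynomial
length, and so do the coefficients of $h$. After clearing denominators, an entry
of $h(s)$ is a sum of at most exponentially many products, each with one
coefficient per node of $s$. It therefore has polynomially many bits.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:proper}}

\begin{proof}
We use the classical gap between deterministic and randomized tests of equality.
A \emph{block} is a word $x\$y^R\#$ with $x,y\in\{0,1\}^*$ and $|x|=|y|$, where
$y^R$ is the reverse of $y$. It is \emph{equal} if $x=y$, and its \emph{size} is
$|x|$. Let $\Up$ consist of the nonempty sequences of blocks that are all equal
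or all unequal. This language is context-free. Let $K$ be the set of sequences
of $d$ equal blocks of size $d$.

A partial DFA with fewer than $2^d$ states that accepts all of $K$ also accepts
a word of $\Up\setminus K$. To see this, suppose that a sequence $u$ of $j<d$
equal blocks and a sequence $v$ of $j$ unequal blocks, all of size $d$, reach
the same state. Every $x\in\{0,1\}^d$ can be read from that state, so two words
$x\neq y$ lead to the same state. Then $u\,x\$x^R\#$ and $v\,y\$x^R\#$ reach the
same state. Induction from $j=0$ proves the claim.

Choose $s_1,\dots,s_d\in\{0,1\}^d$ independently and uniformly. A DFA $\calM_s$
with $O(d^2)$ states accepts the sequences of $d$ blocks of size $d$ whose $j$-th
block satisfies $s_j\cdot x=s_j\cdot y$ modulo $2$, for every $j$. On a fixed
word of $\Up$, it disagrees with $K$ with probability at most $2^{-d}$.

Fix the coins of the student and answer its first $Q$ queries according to $K$.
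By the claim, every conjecture can be refuted by a word on which its domain
differs from $K$. Each answer concerns one word, so all the answers are valid for
$\calM_s$ with probability at least $1-Q2^{-d}$. Against a teacher who gives
these answers while they are valid, the student thus succeeds within $Q$ queries
with probability at most $Q2^{-d}$, on average over $s$.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:grammar}}

\begin{proof}
(a) At most $2\ell^w$ sets $X$ have $\partial(X)\leq w$. Dynamic programming
over those with $\kappa(X)\leq wr$, in order of increasing size, finds a
decomposition of width at most $w$. Each of its nodes consists of at most
$\lfloor w/2\rfloor+1$ maximal intervals.

As in tree realizations of codes~\cite{kashyap}, we label the nodes by partial
syndromes. Let $H_i$ be the $i$-th column of $H$, and let
$S_X=\{\sum_{i\in X}c_iH_i\mid c\in C\}$. This is a linear image of the
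projection of $C$ on $X$, with a kernel of dimension $\sigma(X)$. Hence
$|S_X|=q^{\lambda(X)}\leq N^w$.

The nonterminals are the pairs $(X,s)$ with $X$ a node and $s\in S_X$. They have
one component per maximal interval of $X$, and the start symbol is $(E,0)$.
Whenever the nonterminals involved exist, we include the rules
\[
 (\{i\},aH_i)\to a,\qquad (X,s_1+s_2)\to g_X\bigl((X_1,s_1),(X_2,s_2)\bigr).
\]
Here $X_1,X_2$ are the children of $X$, and $g_X$ joins their intervals in the
order of the positions. In any derivation, the label $s$ at $X$ is the partial
syndrome of the letters below $X$. So only codewords are derived, and each
codeword has exactly one derivation.

(b) We use a rectangle argument, as in knowledge compilation~\cite{bova}. The
\emph{type} of a node in a derivation of a codeword consists of its nonterminal
and the tuple of intervals occupied by its components. There are at most
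$m\ell^{2k}$ types. Fix a type, and let $X$ be the union of its intervals.

Suppose that $c$ and $c'$ both have derivations containing this type. Exchanging
the subtrees gives a codeword $c''$ equal to $c$ on $X$ and to $c'$ elsewhere.
Thus $c-c'=(c''-c')+(c-c'')$ is the sum of a codeword supported in $X$ and one
supported in $E\setminus X$. Such sums form a space of dimension
$\sigma(X)+\sigma(E\setminus X)=\dim C-\lambda(X)$. The type therefore occurs for
at most a fraction $q^{-\lambda(X)}$ of the codewords.

It follows that some codeword avoids all types with $q^{\lambda(X)}>m\ell^{2k}$.
Any derivation of it is a decomposition whose nodes satisfy
$\lambda(X)\leq\log_qm+2kr$ and $\partial(X)\leq2k$.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:linked}}

\begin{proof}
Call a nonempty set \emph{good} if it is the leaf set of a binary tree all of
whose nodes have $\kappa\leq W$. Singletons are good. The set $E$ is not good,
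although $\kappa(E)=0$. Let $X_0$ be a minimal nonempty set that has
$\kappa(X_0)\leq W$ and is not good, and let $Y=E\setminus X_0$. Then
$|X_0|\geq2$, and by minimality
\begin{equation}\label{eq:split}
 \text{in every partition of $X_0$ into two nonempty parts, one part has }
 \kappa>W.
\end{equation}
For $i\in X_0$ this gives
$W<\kappa(X_0\setminus\{i\})=\kappa(Y\cup\{i\})\leq\kappa(Y)+3r$.

For $U\subseteq Y$ let $\nu(U)=\min\{\kappa(U')\mid U\subseteq U'\subseteq Y\}$.
This function is monotone, with $\nu(\emptyset)=0$ and $\nu(Y)=\kappa(Y)$. It is
submodular, as one sees by applying the submodularity of $\kappa$ to two
minimizers. Define
\[
 z(i)=\nu(Y\cap[1,i])-\nu(Y\cap[1,i-1])\geq0 .
\]
Then $z$ vanishes on $X_0$, and $z(E)=\kappa(Y)>W-3r$. For $i\in U\subseteq Y$,
submodularity gives $z(i)\leq\nu(U\cap[1,i])-\nu(U\cap[1,i-1])$. Summing over
$i\in U$, we get $z(U)\leq\nu(U)\leq\kappa(U)$. In particular $z(i)\leq3r$.

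Now let $X\subseteq E$. One of $X_0\cap X$ and $X_0\setminus X$ has
$\kappa\geq\kappa(X_0)$: either one of them is $X_0$, or \eqref{eq:split}
applies. The statement is unchanged when $X$ is replaced by its complement, so
assume $\kappa(X_0\cap X)\geq\kappa(X_0)$. By submodularity and symmetry,
\[
 \kappa(X)\geq\kappa(X\cup X_0)=\kappa(Y\setminus X)\geq z(Y\setminus X)
 =z(E\setminus X),
\]
as required.\qed
\end{proof}

\section{Proof of Lemma~\ref{lem:schedule}}

We use Frank's sandwich theorem~\cite{frank}. Let $\varphi$ be submodular and
$\psi$ supermodular on the subsets of a finite set, with $\psi\leq\varphi$ and
$\psi(\emptyset)=\varphi(\emptyset)=0$. Then some real vector $y$ satisfies
$\psi(X)\leq y(X)\leq\varphi(X)$ for all $X$.

\begin{proof}
\emph{The intervals.} Apply Lemma~\ref{lem:linked} with $W=T^2(d+23)r$, and let
$\eta=T(d+20)r$. Since $T\geq2$,
\[
 z(E)>T\eta+3r(T^2-1)\geq T(\eta+3r).
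\]
Scan the positions from the left, and close an interval as soon as its weight
reaches $\eta$. Each interval then weighs less than $\eta+3r$, so we obtain $T$
intervals $I_1<\dots<I_T$ of weight at least $\eta$. Let $z'=\eta z/z(E)$. Then
$0\leq z'\leq z$ and $z'(E)=\eta$. If $X$ is disjoint from some $I_t$, then
\begin{equation}\label{eq:slack}
 \kappa(X)\geq\min(z(X),\eta)\geq z'(X).
\end{equation}

\emph{One vector per interval.} Define
\[
 \varphi(X)=\rho(X)+\tfrac r2\,\partial(X),\qquad
 \psi(X)=\sigma(X)-\tfrac r2\,\partial(X)=\dim C-\varphi(E\setminus X).
\]
Then $\varphi$ is submodular, $\psi$ is supermodular, both vanish on
$\emptyset$, and $\varphi-\psi=\kappa$. Fix $t$. By \eqref{eq:slack} we have
$\psi+z'\leq\varphi$ on the subsets of $E\setminus I_t$. The sandwich theorem
gives a vector $y^t$ on $E\setminus I_t$ that lies between these two functions.

Extend $y^t$ to $I_t$ by values so negative that $y^t(X)\leq\varphi(X)$ for all
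$X\subseteq E$. Then raise each coordinate in turn as far as these inequalities
allow. Afterwards every position lies in a \emph{tight} set, meaning one with
$y^t(X)=\varphi(X)$. By submodularity a union of tight sets is tight, so
$y^t(E)=\varphi(E)=\dim C$. Consequently
\begin{align*}
 y^t(X)&=\dim C-y^t(E\setminus X)\geq\psi(X)&&\text{for all }X\subseteq E,\\
 y^t(X)&\geq\psi(X)+z'(X)&&\text{for all }X\subseteq E\setminus I_t .
\end{align*}
The second line still holds because coordinates were only raised.

\emph{Averaging.} Let $y=(y^1+\dots+y^T-z')/T$. Then
$y(E)=\dim C-(d+20)r$, and $y(i)\leq\varphi(\{i\})\leq2r$ for every $i$.
Moreover
\begin{equation}\label{eq:rate}
 y(X)\geq\sigma(X)-\tfrac r2\,\partial(X)
 \qquad\text{whenever $X$ is disjoint from some $I_t$.}
\end{equation}

\emph{Rounding.} Cut an arbitrary interval $J$ just after the last position of
$I_1$. The left part avoids $I_2$ and the right part avoids $I_1$, so
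$y(J)\geq-2r$ by \eqref{eq:rate}. Let $Y_j=y([1,j])$ with $Y_0=0$, and put
\[
 p_j=\Bigl\lceil\max_{0\leq i\leq j}Y_i\Bigr\rceil .
\]
The $p_j$ are nonnegative and nondecreasing, and
$Y_j\leq p_j\leq Y_j+2r+1\leq Y_j+3r$. In particular
$p_\ell\leq\dim C-(d+17)r$. For $a\leq b$ we get
\[
 y([a,b])=y(a)+Y_b-Y_a\leq p_b-p_a+5r .
\]
A union $X$ of $s$ disjoint intervals has $\partial(X)\leq2s$. If it avoids some
$I_t$, then \eqref{eq:rate} gives
$\sigma(X)\leq y(X)+rs\leq\sum_i(p_{b_i}-p_{a_i})+6rs$.\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:repeat}}

\begin{proof}
Take $I_1,\dots,I_T$ and $p_1,\dots,p_\ell$ from Lemma~\ref{lem:schedule}. Let
$B$ be a random matrix over $\FF$ with $\ell$ columns and $p_\ell+17r$ rows,
numbered from $0$. The \emph{window} of column $j$ consists of the rows
$p_j,\dots,p_j+17r-1$. Entries inside the windows are independent and uniform,
and all other entries are zero. Let $C'=\{c\in C\mid Bc=0\}$. For every $B$,
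\[
 \dim C'\geq\dim C-p_\ell-17r\geq dr .
\]

(a) After reading $j$ letters, the DFA stores $j$ and the partial sums of $Bc$
in the window of column $j$. Rows with larger numbers have not been touched yet.
A row that leaves the window is never touched again, and the DFA rejects if its
sum is nonzero. After $\ell$ letters it accepts if all stored sums are zero. This
takes at most $1+\ell q^{17r}\leq N^{19}$ states.

(b) We show that, with positive probability, no nonzero word of $C'$ vanishes on
any $I_t$. By linearity this gives (b).

Let $c\neq0$ be a codeword. Divide its support into \emph{clusters} by cutting
between consecutive support positions $j<j'$ whenever $p_{j'}\geq p_j+17r$.
Suppose that there are $s$ clusters, and that the $i$-th starts at $a_i$ and ends
at $b_i$. The windows of this cluster cover exactly the rows
$p_{a_i},\dots,p_{b_i}+17r-1$, and different clusters cover disjoint sets of
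rows. The entries of $Bc$ in the covered rows are independent and uniform. Hence
\[
 \Pr[Bc=0]=q^{-P-17rs},\qquad\text{where }P=\sum_{i=1}^s(p_{b_i}-p_{a_i}).
\]

Now fix $t$, $s$ and the endpoints $a_i,b_i$. We count the codewords with these
endpoints that vanish on $I_t$. If there are any, the endpoints lie outside
$I_t$. So at most one $[a_i,b_i]$ meets $I_t$, and removing $I_t$ splits it in
two. As the $p_j$ are nondecreasing, this does not increase the sum of the
differences $p_b-p_a$. The codewords in question are supported in
$\bigcup_i[a_i,b_i]\setminus I_t$. By Lemma~\ref{lem:schedule} there are at most
$q^{P+6r(s+1)}$ of them.

There are $T\leq\ell\leq N$ choices for $t$, and at most $N^{2s}$ for the
endpoints. The probability that a nonzero word of $C'$ vanishes on some $I_t$ is
therefore at most
\[
 \sum_{s\geq1}N^{1+2s}\,N^{6(s+1)-17s}=\sum_{s\geq1}N^{7-9s}<1 .
\]
We fix a matrix $B$ for which this does not happen.

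(c) Since $\dim C'\geq dr$, there is a linear surjection
$(x_1,\dots,x_d)\colon C'\to\Delta^d$. By (b), the map $x_{i_t}$ factors linearly
through the restriction to $I_t$. So there are vectors $v_j\in\FF^r$ such that
$x_{i_t}(c)=\sum_{j\in I_t}c_jv_j$ for all $c\in C'$. The transducer runs the DFA
of (a), which knows the current position. It accumulates this sum while reading
$I_t$, and at the end of $I_t$ it outputs the sum and resets it. This multiplies
the number of states by $N$.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}

\begin{proof}
Suppose that a polynomial-time student exists. There is an integer $a\geq1$ such
that, on every $C\in\calC$ and every DFA with at most $N^{22}$ states, it
succeeds within $N^a$ steps with probability at least $2/3$. Let $d=a+1$. We
first treat case (a).

\emph{A pseudorandom table.} We use the tree construction of~\cite{ggm}, with
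degree $N$ and constant depth. Identify $\Delta$ with $\{1,\dots,N\}$, and cut
the output of $\Gen_N$ into $N$ blocks of $N$ bits. For a seed $s\in\{0,1\}^N$
and $x\in\Delta^d$, let $s_0=s$, and for $1\leq j<d$ let $s_j$ be block number
$x_j$ of $\Gen_N(s_{j-1})$. Let $F_s(x)$ be bit number $x_d$ of $s_{d-1}$.

The table of $F_s$ is obtained by at most $N^{d-1}$ applications of $\Gen_N$.
Replace their outputs by uniform strings one at a time, from the root downwards.
By (P), each step changes the acceptance probability of a polynomial-size circuit
by $N^{-\omega(1)}$. So such circuits distinguish the table of $F_s$ from a
uniform table only with advantage $N^{-\omega(1)}$.

\emph{Evaluation by a small DFA.} By locality, $F_s(x)$ is the value of a formula
shaped as a complete $k_0$-ary tree of depth $d-1$. A node at height $j$ stands
for a bit of $s_j$, whose index we call its \emph{address}. The root has address
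$x_d$. For $j\geq1$, the address of a node together with $x_j$ determines its
gate and the addresses of its children.

A DFA over $\Delta$, with $s$ built in, can follow one branch while reading
$x_d,x_{d-1},\dots,x_1$. It keeps the current address, and records the gates it
meets and the seed bit at the leaf. After doing so for every branch, it knows
$F_s(x)$. It has read $T=dk_0^{d-1}$ letters of $x$ in a fixed order. Apart from
the address, it stores a number of bits that depends only on $d$ and $k_0$. For
large $N$ it therefore has at most $N^2$ states.

The width is unbounded on $\calC$, and $w(C)\leq2\ell\leq2N$. So $\calC$ contains
domains with $w(C)>T^2(d+23)$ and $N$ arbitrarily large. Take such a domain, and
take $C'$ and $x=(x_1,\dots,x_d)$ from Theorem~\ref{thm:repeat}. For a table
$F\colon\Delta^d\to\{0,1\}$, let $\tau_F(c)=\varepsilon$ if $c\in C'$ and
$F(x(c))=1$, and let $\tau_F(c)=\bot$ otherwise. Composing the transducer of
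Theorem~\ref{thm:repeat}(c) with the DFA above shows that each $\tau_{F_s}$ is
the restriction to $C$ of a DFA with at most $N^{22}$ states.

\emph{The distinguisher.} Fix one \emph{representative} in $C'$ for each value of
$x$. Given a table $F$, simulate the student for $N^a$ steps, answering
membership queries by $\tau_F$. At an equivalence query, evaluate the conjecture
on all $N^d$ representatives. If it agrees with $\tau_F$ on all of them, accept.
Otherwise return the first representative on which it is wrong. Reject when time
runs out. With $C$, $C'$, $x$ and the representatives built in, this is a
randomized circuit of size polynomial in $N$.

If $F=F_s$, all the answers are those of a valid teacher. The student then
submits a conjecture that is correct on all representatives with probability at
least $2/3$, and the circuit accepts.

Now let $F$ be uniform, and fix the coins of the student. Each answer is
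$\varepsilon$, $\bot$ or a representative. The sequence of answers given before
acceptance determines the last conjecture, which in turn determines $F$. So at
most $(N^d+3)^{N^a}=2^{o(N^d)}$ of the $2^{N^d}$ tables are accepted.

The advantage is thus at least $2/3-o(1)$ for infinitely many $N$, and the coins
can be fixed by averaging. This contradicts (P).

\emph{Case (b).} We may assume $\epsilon\leq1$. Take a pseudorandom function with
one output bit, and with security parameter and input length
$\lfloor N^\delta\rfloor$. Restrict it to binary encodings of $\Delta^d$ padded
with zeros. Its table is pseudorandom, since $N^d$ is polynomial in $N^\delta$.
By Barrington's theorem~\cite{barrington}, a function in $\mathrm{NC}^1$ has a
width-$5$ branching program of polynomial length that reads its input bits in a
fixed order. For a small enough constant $\delta>0$ and large $N$, we can take
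this length to be $T=\lfloor N^{\epsilon/3}\rfloor$ for every key.

A DFA with $5(T+1)\leq N^2$ states simulates the program, by reading at each step
the letter of $x$ that contains the required bit, or any letter for a padding
bit. For large $N$ we have $T^2(d+23)<N^\epsilon\leq w(C)$. The space $C'$ and
the map $x$ of Theorem~\ref{thm:repeat} do not depend on the reading order, so
the same distinguisher applies.\qed
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:min}}

We first record that two weightings $h_1,h_2$ of the grammar of
Proposition~\ref{prop:grammar}(a) can be compared in polynomial time, by the
method of Seidl~\cite{seidl}. For each nonterminal, from the leaves of the
decomposition upwards, compute a basis of the span of the vectors
$(h_1(s),h_2(s))$, where $s$ ranges over the trees with that root. By
bilinearity, it suffices to apply each rule to the basis vectors of the children
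and keep a maximal independent subset of the results. Each vector kept comes from
a tree with at most $\ell$ leaves, so it has polynomially many bits. Finally,
compare the two linear forms on the basis found for the start symbol.

\begin{proof}[of Theorem~\ref{thm:main}]
Statements (i) and (ii) are equivalent by Proposition~\ref{prop:grammar}. Under
(i), the grammar can be computed in polynomial time. Then (iii) follows from
Theorem~\ref{thm:learn}, and (iv) follows from Lemma~\ref{lem:weighting} and the
comparison above. Under (P), Proposition~\ref{prop:hard}(a) shows that (iii)
implies (i).

Suppose finally that (iv) holds and the width is unbounded. Fix $d\geq2$ and let
$T=d(d-1)$. For infinitely many $N$, Theorem~\ref{thm:repeat} applies to some
$C\in\calC$ of size $N$. Let its transducer print the pairs $x_ix_j$ for all
$i<j$. Given a simple graph on the vertex set $\Delta$, a DFA with $N+1$ states
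checks that every printed pair is an edge.

The composition has at most $N^{22}$ states. Since $(x_1,\dots,x_d)$ is
surjective, it accepts a word of $C$ exactly when the graph has a $d$-clique. Its
description is computed from the adjacency matrix by a circuit of size
$N^{O(1)}$, with an absolute exponent. We use (iv) to compare it on $C$ with a
transducer that accepts nothing. This detects $d$-cliques with circuits of size
$N^a$ for infinitely many $N$, where $a$ does not depend on $d$. That contradicts
(K).\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:min}]
The grammar is unambiguous, so the accepted weighting $h$ has the value
$\code{\tau(c)}$ on the derivation of every codeword $c$. As in the proof of
Theorem~\ref{thm:learn}, the coefficients of $h$ give a polynomial bound $L$ on
the number of bits of these values, and hence on the lengths of the outputs of
$\tau$.

In a transducer for $\tau$ on $C$, erase every output word that is not used on
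the domain of $\tau$. The remaining ones are factors of outputs of $\tau$, so
they have length at most $L$. For $n=1,2,\dots$, we ask the oracle whether some
$n$-state transducer with outputs of length at most $L$ has a weighting
equivalent to $h$. By Lemma~\ref{lem:weighting} and the comparison above, this
question is in $\mathrm{NP}$. At the first positive answer, prefix search with
the oracle produces the transducer.\qed
\end{proof}

\end{document}
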